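\documentclass{article}
\usepackage{hyperref}
\usepackage{mathrsfs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ob}{ob}
\DeclareMathOperator{\Ought}{Ought}
\DeclareMathOperator{\least}{least}
\DeclareMathOperator{\rank}{rank}

\title{Almost sure rankings for contrary-to-duty obligations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kjos-Hanssen has shown that the strongest version of Carmo and Jones' 1997 system for conditional obligation can forbid at most one possible world.
If its axiom 5(d) is deleted, the obligations in two-world contexts can describe any asymmetric betterness relation.
We show that nevertheless this relation is a linear order in almost every model on $n$ worlds.
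This remains true under any acyclic set of prescribed oughts, and the exceptions are doubly exponentially rare.

For a bounded number of such oughts we also describe the typical model.
In contexts with slightly fewer than $n/2$ worlds it has every obligation that the order allows, and in contexts with slightly more it has only the prescribed ones.
\end{abstract}

\section{Introduction}
Carmo and Jones \cite{CJ97,CJ02,CJ13,CJ22} interpret conditional obligation by a function $\ob$ that assigns to each context the propositions obligatory in it, subject to some of the axioms 5(a)--(g).
In contrast with the semantics of Hansson \cite{Han69}, no ordering of the possible worlds is assumed.
Kjos-Hanssen \cite{KH26} classified the finite models of 5(a)(b)(c)(d)(e), and derived forms of deontic explosion when 5(e) is combined with 5(d) or with 5(f).
If we want to keep 5(e), the obvious retreat is to the system 5(a)(b)(c)(e).

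This system has a great many models, so we ask what \emph{most} of them look like.
We will see that the ordering comes back: in almost every large finite model the worlds are linearly ranked, and every obligation is an obligation to reach a certain point in the ranking.
We may prescribe any oughts we like, provided that they do not already form a cycle.

When there are not too many oughts, we go on to determine the obligations of a typical model in almost all contexts.
We also show that the ranking is special to this system.
Apart from its extension by 5(g), which we do not settle, every inequivalent choice of the axioms that includes 5(a) and 5(b) has almost no ranked models.

\section{The ranking}
Fix a set $W$ of $n$ possible worlds and consider functions $\ob:\mathscr P(W)\to\mathscr P(\mathscr P(W))$.
We number the axioms as in \cite{KH26}; note that 5(c) is the strong version.
\begin{itemize}
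\item 5(a): $\emptyset\notin\ob(X)$.
\item 5(b): $X\cap Y=X\cap Z$ and $Y\in\ob(X)$ imply $Z\in\ob(X)$.
\item 5(c$^-$): $Y,Z\in\ob(X)$ and $X\cap Y\cap Z\ne\emptyset$ imply $Y\cap Z\in\ob(X)$.
\item 5(c): $Y,Z\in\ob(X)$ imply $Y\cap Z\in\ob(X)$.
\item 5(d): $Y\subseteq X\subseteq Z$ and $Y\in\ob(X)$ imply $(Z\setminus X)\cup Y\in\ob(Z)$.
\item 5(e): $Y\subseteq X$, $Z\in\ob(X)$ and $Y\cap Z\ne\emptyset$ imply $Z\in\ob(Y)$.
\item 5(f): $X\in\ob(Y)$ and $X\in\ob(Z)$ imply $X\in\ob(Y\cup Z)$.
\item 5(g): $Y\in\ob(X)$, $Z\in\ob(Y)$ and $X\cap Y\cap Z\ne\emptyset$ imply $Y\cap Z\in\ob(X)$.
\end{itemize}
Models are counted as functions on the fixed set $W$, and ``almost every'' refers to a proportion tending to $1$ as $n\to\infty$.
We write $\log$ for $\log_2$ and put
\[
M=\binom{n}{\lfloor n/2\rfloor}.
\]

\paragraph{Betterness.}
To ask a model which of two worlds is better, we offer it a context with nothing else in it.

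\begin{definition}
For distinct worlds $x,y$, write $x\succ y$ if $\{x\}\in\ob(\{x,y\})$.
The model is \emph{ranked} if $\succ$ is a strict linear order on $W$.
\end{definition}

Under 5(a)(b)(c)(e) the relation $\succ$ is asymmetric, and every asymmetric relation occurs (Lemma~\ref{dictionary}).
So the axioms permit $3^{\binom n2}$ betterness relations, of which only $n!$ are linear orders.

\paragraph{Two models.}
As in \cite{KH26}, the ought $\Ought(A\mid B)$ holds if $A\in\ob(X)$ for all $X\subseteq B$ that meet $A$.

\begin{definition}
Let $\mathcal O$ be a set of oughts.
Let $R_{\mathcal O}$ be the union of the sets $(A\cap B)\times(B\setminus A)$ over all $\Ought(A\mid B)$ in $\mathcal O$.
We call $\mathcal O$ \emph{acyclic} if $R_{\mathcal O}$ has no directed cycle.
\end{definition}

Every model of 5(b) and $\mathcal O$ has $R_{\mathcal O}\subseteq{\succ}$, so acyclicity is necessary for such a model to be ranked.
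The basic contrary-to-duty pair $\Ought(A\mid W)$, $\Ought(B\mid W\setminus A)$ is acyclic.

\begin{definition}
For a set of oughts $\mathcal O$ and a strict linear order $L$ on $W$ (better worlds first), let
\begin{align*}
\least_{\mathcal O}(X)&=\{Y\mid X\subseteq B\text{ and }X\cap Y=X\cap A\ne\emptyset\\
&\qquad\qquad\text{for some }\Ought(A\mid B)\text{ in }\mathcal O\},\\
\rank_L(X)&=\{Y\mid X\cap Y\ne\emptyset\text{ and }(X\cap Y)\times(X\setminus Y)\subseteq L\}.
\end{align*}
\end{definition}

The first of these is the least model of 5(b) and $\mathcal O$.
For the basic pair with $A\subseteq B$ it is the model canon$_{2,II}$ of \cite{KH26}, which represents approach II of \cite{KH17}.
In the second, a proposition is obligatory when it picks out a nonempty initial segment of the context.
If $R_{\mathcal O}\subseteq L$, then both satisfy 5(a)(b)(c)(e) and $\mathcal O$.

\paragraph{Classification of almost all models.}
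Our main result says that acyclicity is also sufficient, almost surely.

\begin{theorem}\label{ranked}
Let $\varepsilon>0$ and let $n$ be sufficiently large in terms of $\varepsilon$.
\begin{enumerate}
\item For every acyclic set $\mathcal O$ of oughts, the proportion of models of 5(a)(b)(c)(e) and $\mathcal O$ that are not ranked is at most $2^{-(1/4-\varepsilon)M}$.
\item For $\mathcal O=\emptyset$ this proportion is at least $2^{-(1/4+\varepsilon)M}$, and the total number of models lies between $2^{(1/2-\varepsilon)nM}$ and $2^{(1/2+\varepsilon)nM}$.
\end{enumerate}
\end{theorem}

There is no restriction on the number of oughts in Theorem~\ref{ranked}.
When there are few of them, the typical model is obtained by splicing our two models together.

\begin{theorem}\label{threshold}
There is a constant $K$ such that the following holds for all sufficiently large $n$.
Let $\mathcal O$ be an acyclic set of $r$ oughts.
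Apart from a proportion of at most $2^{-n}$, the models of 5(a)(b)(c)(e) and $\mathcal O$ are ranked and satisfy:
\begin{enumerate}
\item $\least_{\mathcal O}(X)\subseteq\ob(X)\subseteq\rank_\succ(X)$ for all $X$.
\item $\ob(X)=\rank_\succ(X)$ for all $X$ with $|X|\le n/2-K\log^2n$.
\item $\ob(X)=\least_{\mathcal O}(X)$ for all $X$ with $|X|\ge n/2+r+K\log^2n$.
\end{enumerate}
\end{theorem}

The contexts covered by neither 2 nor 3 form a proportion $O((r+\log^2n)/\sqrt n)$ of all contexts.

\paragraph{Back to the exam.}
Let us return to James, the student in \cite{KH26}, and suppose that each of the grades $A,B,C,D,F$ is awarded in $n/5$ of the worlds.
We tell him only how to choose between adjacent grades:
\begin{gather*}
\Ought(A\mid A\cup B),\qquad \Ought(B\mid B\cup C),\\
\Ought(C\mid C\cup D),\qquad \Ought(D\mid D\cup F).
\end{gather*}
Ought he to get an A, given that he gets an A or a C?
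This does not follow from 5(a)(b)(c)(e), since the least model has no obligations in the context $A\cup C$.
But in a ranked model every $A$-world is better than every $C$-world, and $A\cup C$ has only $2n/5$ elements.
So by Theorem~\ref{threshold}, almost every model satisfies $\Ought(A\mid A\cup C)$.

On the other hand, the context $B\cup C\cup D$, in which 5(f) would oblige him to get a C, has $3n/5$ elements.
There, almost every model gives him no advice at all.

\paragraph{Other systems.}
One might suspect that any reasonable selection of the axioms produces a ranking. It does not.

\begin{theorem}\label{others}
Let $\Sigma$ be a set of the axioms listed above that contains 5(a) and 5(b).
If $\Sigma$ omits 5(c) or 5(e), or contains 5(d) or 5(f), then almost no model of $\Sigma$ is ranked.
\end{theorem}

In particular, weakening 5(c) to 5(c$^-$) changes the limiting proportion from $1$ to $0$.
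Up to equivalence, the only system containing 5(a)(b) that is covered by neither Theorem~\ref{ranked} nor Theorem~\ref{others} is 5(a)(b)(c)(e)(g).

\paragraph{Precedents.}
Axiom 5(e) resembles Arrow's condition on choice functions \cite{Arr59}, which yields a transitive ordering because a choice must be made from every triple.
Here $\ob$ may be silent on triples, and transitivity comes from counting.
The classic theorem about typical models of a theory of order is that of Kleitman and Rothschild \cite{KR75}; see \cite{Ver21} for a use of it in modal logic.
Drawing conclusions from what holds in almost all models is the random-worlds method of \cite{BGHK96}.
Choice functions obeying consistency conditions were counted by Echenique \cite{Ech07}.

Theorem~\ref{threshold} has an analogue for a single Boolean lattice, with a window of constant width, due to Korshunov \cite{Kor81} and Sapozhenko \cite{Sap89} and sharpened in \cite{JMP24}.
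Our models live on many overlapping Boolean lattices, and the pattern of overlap depends on the model.
Theorem~\ref{ranked} identifies the pattern that dominates.
All three theorems are proved in the Appendix.

\section{Conclusion}
The system 5(a)(b)(c)(e) says nothing about transitivity or comparability of worlds, yet almost all of its finite models have both, under any acyclic set of oughts.
We leave two questions open:
\begin{itemize}
\item Is almost every model of 5(a)(b)(c)(e)(g) ranked?
Our proof uses the fact that the models compatible with a given order are closed under union, and this fails once 5(g) is added.
\item Can the terms $K\log^2n$ in Theorem~\ref{threshold} be replaced by a constant?
\end{itemize}

\section{Acknowledgments}
The question was prompted by the classification in \cite{KH26}.
The splitting procedure in Lemma~\ref{flag} is a version of the algorithm of Kleitman and Winston \cite{KW82}.
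Lemma~\ref{peaks}, and its use to remove one level at a time, adapt the container method of \cite{Sap89,JMP24}; its last counting step is a form of a bound of Kahn \cite{Kah02}.
Unlike the results of \cite{KH26}, ours have not been checked in a proof assistant.

\begin{thebibliography}{BGHK96}
\bibitem[Arr59]{Arr59} K. J. Arrow. Rational choice functions and orderings. \emph{Economica}, 26:121--127, 1959.
\bibitem[BGHK96]{BGHK96} F. Bacchus, A. J. Grove, J. Y. Halpern, and D. Koller. From statistical knowledge bases to degrees of belief. \emph{Artificial Intelligence}, 87:75--143, 1996.
\bibitem[CJ97]{CJ97} J. Carmo and A. J. I. Jones. A new approach to contrary-to-duty obligations. In \emph{Defeasible Deontic Logic}, pages 317--344. Kluwer, 1997.
\bibitem[CJ02]{CJ02} J. Carmo and A. J. I. Jones. Deontic logic and contrary-to-duties. In \emph{Handbook of Philosophical Logic}, volume 8, pages 265--343. Kluwer, 2nd edition, 2002.
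\bibitem[CJ13]{CJ13} J. Carmo and A. J. I. Jones. Completeness and decidability results for a logic of contrary-to-duty conditionals. \emph{J. Logic Comput.}, 23(3):585--626, 2013.
\bibitem[CJ22]{CJ22} J. Carmo and A. J. I. Jones. Carmo and Jones' logic for contrary-to-duty obligations revised. \emph{J. Logic Comput.}, 32(7):1352--1364, 2022.
\bibitem[Ech07]{Ech07} F. Echenique. Counting combinatorial choice rules. \emph{Games Econom. Behav.}, 58:231--245, 2007.
\bibitem[Fin92]{Fin92} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20:1893--1901, 1992.
\bibitem[FKG71]{FKG71} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.}, 22:89--103, 1971.
\bibitem[Han69]{Han69} B. Hansson. An analysis of some deontic logics. \emph{No\^us}, 3:373--398, 1969.
\bibitem[JMP24]{JMP24} M. Jenssen, A. Malekshahian, and J. Park. On Dedekind's problem, a sparse version of Sperner's theorem, and antichains of a given size in the Boolean lattice. arXiv:2411.03400, 2024.
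\bibitem[Kah02]{Kah02} J. Kahn. Entropy, independent sets and antichains: a new approach to Dedekind's problem. \emph{Proc. Amer. Math. Soc.}, 130:371--378, 2002.
\bibitem[KH17]{KH17} B. Kjos-Hanssen. A conflict between some semantic conditions of Carmo and Jones for contrary-to-duty obligations. \emph{Studia Logica}, 105(1):173--178, 2017.
\bibitem[KH26]{KH26} B. Kjos-Hanssen. Classification and deontic explosion for contrary-to-duty obligations. arXiv:2604.17703, 2026.
\bibitem[Kle69]{Kle69} D. Kleitman. On Dedekind's problem: the number of monotone Boolean functions. \emph{Proc. Amer. Math. Soc.}, 21:677--682, 1969.
\bibitem[Kor81]{Kor81} A. D. Korshunov. The number of monotone Boolean functions (Russian). \emph{Problemy Kibernet.}, 38:5--108, 1981.
\bibitem[KR75]{KR75} D. J. Kleitman and B. L. Rothschild. Asymptotic enumeration of partial orders on a finite set. \emph{Trans. Amer. Math. Soc.}, 205:205--220, 1975.
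\bibitem[KW82]{KW82} D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41:167--172, 1982.
\bibitem[Moo66]{Moo66} J. W. Moon. On subtournaments of a tournament. \emph{Canad. Math. Bull.}, 9:297--301, 1966.
\bibitem[Sap89]{Sap89} A. A. Sapozhenko. The number of antichains in ranked partially ordered sets (Russian). \emph{Diskret. Mat.}, 1(1):74--93, 1989.
\bibitem[Ver21]{Ver21} R. Verbrugge. Zero-one laws for provability logic: axiomatizing validity in almost all models and almost all frames. arXiv:2102.05947, 2021.
\end{thebibliography}

\appendix
\section{Details of the almost sure ranking}
Throughout the Appendix $n$ is large, and all asymptotic estimates are uniform in the oughts and relations involved.

\begin{definition}
A \emph{face} is a pair $(G,H)$ of disjoint subsets of $W$; its \emph{context} is $G\cup H$.
We identify it with the set of signed worlds $\{x^+\mid x\in G\}\cup\{y^-\mid y\in H\}$, so that faces have sizes and are ordered by inclusion.
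A \emph{complex} is a downward closed, possibly empty, set of faces.
For an irreflexive relation $T$ and a function $\ob$, define the sets of faces
\begin{align*}
P(T)&=\{(G,H)\mid G\times H\subseteq T\},\\
\Delta(\ob)&=\{(G,H)\mid G=\emptyset\text{ or }G\in\ob(G\cup H)\}.
\end{align*}
\end{definition}

Thus a face records the worlds where an obligation is fulfilled and the worlds where it is violated.

\begin{lemma}\label{dictionary}
The map $\Delta$ is a bijection from the models of 5(a)(b)(e) onto the complexes containing $(\emptyset,W)$.
For such a model:
\begin{enumerate}[(i)]
\item $\Delta(\ob)\subseteq P(T)$ iff ${\succ}\subseteq T$, for each irreflexive $T$;
\item 5(c) holds iff $\succ$ is asymmetric;
\item $\Ought(A\mid B)$ holds iff $(A\cap B,B\setminus A)\in\Delta(\ob)$.
\end{enumerate}
The model corresponding to $P(T)$ has ${\succ}=T$.
\end{lemma}
\begin{proof}
Under 5(a)(b) we have $Y\in\ob(X)$ iff $X\cap Y\ne\emptyset$ and $(X\cap Y,X\setminus Y)\in\Delta(\ob)$.
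Conversely, this formula turns any set of faces containing all $(\emptyset,H)$ into a model of 5(a)(b).
The subfaces of $(X\cap Z,X\setminus Z)$ are the faces $(Y\cap Z,Y\setminus Z)$ with $Y\subseteq X$, so 5(e) says exactly that $\Delta(\ob)$ is a complex.
The same description of subfaces gives (iii).
Since $x\succ y$ iff $(\{x\},\{y\})\in\Delta(\ob)$, we get (i) and the last sentence.

If $x\succ y\succ x$, then 5(c) contradicts 5(a).
Conversely, let $\succ$ be asymmetric and $Y,Z\in\ob(X)$.
Worlds $y\in (X\cap Y)\setminus Z$ and $z\in (X\cap Z)\setminus Y$ would satisfy $y\succ z\succ y$.
Hence one of $X\cap Y$ and $X\cap Z$ contains the other, and $Y\cap Z\in\ob(X)$ by 5(b).
\end{proof}

Write $D(F)$ for the number of down-sets of a finite poset $F$.
Considering restrictions gives $D(F\cup F')\le D(F)D(F')$, and an antichain of size $a$ in $F$ gives $D(F)\ge2^a$.
An \emph{$m$-cube} is a poset isomorphic to the power set of an $m$-element set.
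By Kleitman's theorem \cite{Kle69}, an $m$-cube $F$ satisfies, as $m\to\infty$,
\begin{equation}\label{kleitman}
\log D(F)=(1+o(1))\binom{m}{\lfloor m/2\rfloor}=(1+o(1))\,2^m\sqrt{2/(\pi m)}.
\end{equation}

Fix an acyclic $\mathcal O$ and write $R=R_{\mathcal O}$.
Let $J$ be the complex generated by $(\emptyset,W)$ and the faces $(A\cap B,B\setminus A)$ for $\Ought(A\mid B)$ in $\mathcal O$.
Then $J=\Delta(\least_{\mathcal O})$, while $P(L)=\Delta(\rank_L)$ for a linear order $L$.
For an asymmetric $T\supseteq R$, let $N(T)$ be the number of models of 5(a)(b)(c)(e) and $\mathcal O$ with ${\succ}\subseteq T$.
By Lemma~\ref{dictionary} these correspond to the complexes between $J$ and $P(T)$, so
\[
N(T)=D(P(T)\setminus J).
\]
The next lemma compares these numbers by bounds that do not involve $J$.

\begin{lemma}[proof uses Lemma~\ref{dictionary}]\label{compare}
Let $R\subseteq T'\subseteq T$ with $T$ asymmetric, and let $Q\subseteq P(T)$ be a complex. Then
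\[
\frac{D(Q)}{D(Q\cap P(T'))}\le\frac{N(T)}{N(T')}\le D(P(T)\setminus P(T')).
\]
\end{lemma}
\begin{proof}
For the upper bound, split $P(T)\setminus J$ into $P(T')\setminus J$ and $P(T)\setminus P(T')$.

For the lower bound we use the FKG inequality \cite{FKG71}: for the uniform measure on a finite distributive lattice, $\mathbb E(fh)\le\mathbb E(f)\mathbb E(h)$ whenever $f$ is increasing and $h$ is decreasing.
Take the lattice of subcomplexes $E$ of $Q$.
Let $f(E)$ count the complexes $\Delta$ with $J\subseteq\Delta\subseteq P(T)$ and $\Delta\cap Q=E$.
For $E\subseteq E'$, the injection $\Delta\mapsto\Delta\cup E'$ shows that $f(E)\le f(E')$.
Let $h$ be the indicator of $E\subseteq P(T')$. Then
\[
\frac{N(T')}{N(T)}\le\frac{\mathbb E(fh)}{\mathbb E(f)}\le\mathbb E(h)=\frac{D(Q\cap P(T'))}{D(Q)}.\qedhere
\]
\end{proof}

\begin{definition}
A nonempty complex $F$ is \emph{flag} if it contains every set of signed worlds all of whose subsets of size at most $2$ lie in $F$.
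\end{definition}

Each $P(T)$ is flag, and so is the intersection of two flag complexes.
Put $\theta=M/2^n$, so that $\theta\sim\sqrt{2/(\pi n)}$.

\begin{lemma}\label{flag}
There is a positive $\eta=\eta(n)\to0$ such that for every asymmetric $T$ and every flag complex $F\subseteq P(T)$,
\[
\log D(F)\le(1+\eta)\theta|F|+2^n/n^3.
\]
\end{lemma}
\begin{proof}
The faces of $F$ are the independent sets of a graph $\Gamma$ whose vertices are the signed worlds $v$ with $\{v\}\in F$.
Vertices $x^+$ and $y^-$ are adjacent whenever $(x,y)\notin T$, including when $x=y$.

A \emph{cell} $[S;V]$ is the family of independent sets between $S$ and $S\cup V$, where $S$ is independent and $V$ is a set of vertices containing no member or neighbor of $S$.
Splitting the cell at $v\in V$ partitions it into $[S;V\setminus\{v\}]$ and $[S\cup\{v\};V']$, where $V'$ is $V$ without $v$ and its neighbors.
We start from the single cell $F$.

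Suppose a cell has $|V|\ge n+2\sqrt n$.
Then some number $u\ge2\sqrt n$ of worlds occur in $V$ with both signs.
By asymmetry one of them, $x$, has $(x,y)\in T$ for at most $(u-1)/2$ of the others $y$.
So $x^+$ has more than $\sqrt n$ neighbors in $V$, and we split at $x^+$.
Repeat until all cells have $|V|<n+2\sqrt n$.
Each addition to $S$ removes more than $\sqrt n$ vertices from $V$, so $|S|\le2\sqrt n$.
Different cells have different sets $S$, so there are $2^{O(\sqrt n\log n)}$ cells.

In each cell, choose a maximal matching of $\Gamma[V]$.
If it has at least $n^{2/3}$ edges, discard the cell, which has at most $2^{n+2\sqrt n}(3/4)^{n^{2/3}}$ members.
Otherwise split at the matched vertices until none remains in $V$.
This yields at most $2^{2n^{2/3}}$ cells in which $\Gamma[V]$ has no edges, that is, cubes of dimension at most $n$.
Discard those of dimension less than $n-n^{3/4}$.

In total we have discarded $2^{n-\Omega(n^{2/3})}\le2^n/n^3$ faces, and each contributes at most $1$ to $\log D(F)$.
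The rest of $F$ is partitioned into cubes $C$ of dimension between $n-n^{3/4}$ and $n$.
These satisfy $\log D(C)\le(1+o(1))\theta|C|$ uniformly, by \eqref{kleitman}.
\end{proof}

Lemma~\ref{flag} lets us count faces instead of models, and we now show that cycles cost faces.
Recall that a \emph{tournament} is an asymmetric relation in which any two distinct points are related.
It orders its strongly connected components linearly.

\begin{lemma}\label{deficit}
If $T$ is a tournament on $W$ with $n-\rho$ strong components and $L$ is a linear order on $W$, then $|P(L)|-|P(T)|\ge\rho2^n/8$.
\end{lemma}
\begin{proof}
Let $\kappa(X)$ be the number of strong components of $T$ restricted to $X$, and let $\delta(X)=|X|-\kappa(X)$.
There are $\kappa(X)+1$ faces of $P(T)$ with context $X$, and $|X|+1$ such faces of $P(L)$.
So we must show that $\mathbb E\,\delta(X)\ge\rho/8$ for a uniformly random $X$.
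Since $\delta$ is additive over the strong components of $T$, it suffices to prove $\mathbb E\,\delta(X)\ge(c-1)/8$ for a strongly connected tournament on $c$ vertices.

There is equality for $c=1$ and $c=3$, and $c=2$ is impossible.
Let $c\ge4$.
By Moon's theorem \cite{Moo66}, every vertex lies on a cycle of each length $3,\dots,c$.
Let $v$ be the vertex missed by some cycle of length $c-1$, and let $v,x,y$ form a $3$-cycle.
Adding $v$ to a set increases $\kappa$ by at most $1$, and does not increase it if the set contains $x$ and $y$.
Hence $\mathbb E\,\delta(X)\ge\mathbb E\,\delta(X\setminus\{v\})+1/8$.
Deleting $v$ leaves a strongly connected tournament, so we are done by induction.
\end{proof}

Given a linear order $L$, we list the worlds as $w_1,\dots,w_n$, best first.
Let $Q_k\subseteq P(L)$ be the $n$-cube of subfaces of $(\{w_1,\dots,w_k\},\{w_{k+1},\dots,w_n\})$.

\begin{lemma}\label{cuts}
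A union $Q$ of one or more of the cubes $Q_k$ is flag and satisfies $\log D(Q)\ge\theta|Q|$.
\end{lemma}
\begin{proof}
Whether a set of signed worlds lies in $Q$ depends only on its last positive and its first negative member, so $Q$ is flag.

Let the indices be $k_1<k_2<\cdots$, and assign each face to the first cube that contains it.
The first piece has $2^n$ faces, $M$ of them of size $\lceil n/2\rceil$.
For $i>1$, the $i$th piece consists of the faces of $Q_{k_i}$ whose context meets $\{w_{k_{i-1}+1},\dots,w_{k_i}\}$.
With $t=k_i-k_{i-1}$, it has $(1-2^{-t})2^n$ faces.
At least $(1-2^{-t})M$ of them have size $\lceil n/2\rceil$, since a random set of that size misses $t$ given worlds with probability at most $2^{-t}$.
So $Q$ contains an antichain of size at least $\theta|Q|$.
\end{proof}

We now treat the two ways in which a model may fail to be ranked.

\begin{lemma}[proof uses Lemma~\ref{compare}]\label{gap}
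If $L$ is a linear order, $e\in L$ and $R\subseteq L\setminus\{e\}$, then $N(L\setminus\{e\})\le2^{-(1/4-o(1))M}N(L)$.
\end{lemma}
\begin{proof}
Let $e=(w_i,w_j)$ and apply Lemma~\ref{compare} with $Q=Q_i$.
We have $D(Q)\ge2^M$.
The faces of $Q$ that do not contain both $w_i^+$ and $w_j^-$ form three $(n-2)$-cubes, so $\log D(Q\cap P(L\setminus\{e\}))\le(3/4+o(1))M$ by \eqref{kleitman}.
\end{proof}

\begin{lemma}[proof uses Lemmas~\ref{compare}, \ref{flag}, \ref{deficit} and \ref{cuts}]\label{cycle}
For every tournament $T\supseteq R$ with a cycle, there is a linear order $L\supseteq R$ such that $N(T)\le2^{-(1/4-o(1))M}N(L)$.
\end{lemma}
\begin{proof}
Let $T$ have $n-\rho$ strong components; then $\rho\ge2$.
Let $L$ agree with $T$ between different components and extend the acyclic relation $R$ inside each component.
Put $T_0=T\cap L$, which contains $R$, and
\[
a=|P(L)\setminus P(T_0)|,\qquad b=|P(T)\setminus P(T_0)|.
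\]
By Lemma~\ref{deficit}, $a-b\ge\rho2^n/8$.

Let $Q$ be the union of the $\rho$ cubes $Q_k$ for which $w_k$ and $w_{k+1}$ lie in the same component.
We claim that $P(L)\setminus P(T_0)\subseteq Q$.
Indeed, a face $(G,H)$ in this difference has some $w_i\in G$ and $w_j\in H$ in the same component.
If $w_k$ is the last member of $G$, then $i\le k<j$ and the face lies in $Q_k$.
Components are intervals of $L$, so $Q_k\subseteq Q$.

Thus $b\le a\le|Q|\le\rho2^n$, and the flag complex $Q\cap P(T_0)$ has $|Q|-a$ faces.
Lemmas~\ref{compare}, \ref{flag} and \ref{cuts} give
\begin{equation}\label{gain}
\log\frac{N(T_0)}{N(L)}\le(1+\eta)\theta(|Q|-a)+\frac{2^n}{n^3}-\theta|Q|\le-\theta a+\eta\rho M+\frac{2^n}{n}.
\end{equation}

Next add the pairs of $T\setminus T_0$ one at a time, obtaining $T_0\subset T_1\subset\dots\subset T_m=T$ with $m\le n^2$.
If the $i$th pair is $(x,y)$, then $P(T_i)\setminus P(T_{i-1})$ consists of the faces of $P(T_i)$ containing $x^+$ and $y^-$.
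Deleting $x^+$ and $y^-$ from each of them gives an isomorphic poset, which is a flag complex contained in $P(T)$.
Applying Lemma~\ref{flag} to these $m$ complexes, and then Lemma~\ref{compare}, we get
\begin{equation}\label{loss}
\log\frac{N(T)}{N(T_0)}\le(1+\eta)\theta b+\frac{2^n}{n}\le\theta b+\eta\rho M+\frac{2^n}{n}.
\end{equation}
Since $2^n/n=o(M)$, the sum of \eqref{gain} and \eqref{loss} is at most $-(1/8-o(1))\rho M$. Now use $\rho\ge2$.
\end{proof}

For $1\le j\le n$, the $j$th \emph{block} of $P(L)$ consists of the faces $(G,H)\in P(L)$ in which $w_j$ is the last member of $G$.
These are the faces of $Q_j$ containing $w_j^+$.
So the blocks are $(n-1)$-cubes, and they partition the faces with $G\ne\emptyset$.

\begin{proof}[Proof of Theorem~\ref{ranked}]
Let $N$ be the total number of models, so that $N(L)\le N$ for each linear $L\supseteq R$.
Consider a model that is not ranked.
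If $\succ$ is acyclic, it is contained in some $L\setminus\{e\}$ as in Lemma~\ref{gap}.
Otherwise it is contained in some $T$ as in Lemma~\ref{cycle}.
There are at most $2^{n^2}$ such relations and $n^2=o(M)$, which proves part 1.

Let $\mathcal O=\emptyset$.
By symmetry and part 1, $N(L)\le N\le2\,n!\,N(L)$ for every linear $L$.
For $e=(w_1,w_2)$, the poset $P(L)\setminus P(L\setminus\{e\})$ is an $(n-2)$-cube.
So $N(L\setminus\{e\})\ge2^{-(1/4+o(1))M}N(L)$ by Lemma~\ref{compare} and \eqref{kleitman}, and none of these models is ranked.
Finally, $P(L)\setminus J$ is the union of the $n$ blocks, so
\[
n\binom{n-1}{\lfloor(n-1)/2\rfloor}\le\log N(L)\le(1+o(1))\,n\binom{n-1}{\lfloor(n-1)/2\rfloor}.
\]
Here the upper bound is \eqref{kleitman}, and the lower bound counts the antichain of faces of size $\lfloor(n-1)/2\rfloor+1$.
Both bounds are $(1/2+o(1))nM$.
\end{proof}

\section{Details of the threshold}
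The following lemma says that a random down-set avoids the top level of a poset that widens quickly enough below it.

\begin{lemma}\label{peaks}
There is a constant $K\ge1$ with the following property, for large $n$.
Let $F$ be a poset with at most $3^n$ elements, partitioned into levels $F_0,F_1,\dots$ so that all lower covers of elements of $F_i$ lie in $F_{i+1}$.
Suppose that its Hasse diagram has maximum degree at most $2n$, and that distinct elements share at most one lower cover.
Suppose that some edges of the diagram are marked so that, for an integer $d\ge n/2$,
\begin{itemize}
\item each element of $F_0\cup F_1$ has at least $d$ marked edges going down;
\item each element of $F_1\cup F_2$ has at most $d-K\log^2n$ marked edges going up.
\end{itemize}
Then the proportion of down-sets of $F$ that meet $F_0$ is at most $4^{-n}$.
\end{lemma}
\begin{proof}
We may assume $F_0\ne\emptyset$, so $d\le2n$.
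After unmarking edges, each $u\in F_0\cup F_1$ has a set $\partial u$ of exactly $d$ marked lower covers.
Write $\partial S=\bigcup_{u\in S}\partial u$ and $k=K\log^2n$.
The implied constants below do not depend on $K$.

Fix $p\in F_0$.
For a down-set $I\ni p$, let $Z$ be the component of $p$ in the Hasse diagram of $I\cap(F_0\cup F_1\cup F_2)$.
Put $Z_i=Z\cap F_i$ and $g=|Z_2|$.
The set $Z_2$ consists of all lower covers of members of $Z_1$, so $(Z_0,Z_1)$ determines $Z$.
Looking at $\partial(\partial p)$ gives $g\ge d^2-\binom d2\ge n^2/8$.

\emph{The probability of a given $Z$.}
Every element of $I$ above a member of $Z$ is in $Z$.
Hence $(I\setminus Z)\cup E$ is a down-set for each $E\subseteq Z_2$.
For fixed $Z$, this down-set determines $I$ and $E$.
So a given $Z$ arises from a proportion at most $2^{-g}$ of the down-sets.
It remains to count the possible $Z$ with a given $g$.

\emph{A container for $Z_1$.}
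Let $h=(1+1/n)g$.
Start with $S=\emptyset$, and add an element $u\in Z_1$ to $S$ as long as there is one with
\[
|\partial u\cap\partial S|\le d\,|\partial S|/h.
\]
Each step multiplies $h-|\partial S|$ by at most $1-d/h$.
This quantity starts at $h$ and never falls below $h-g=h/(n+1)$.
So the process stops with
\[
1\le|S|\le(h/d)\ln(n+1)=O(g\log n/n).
\]
At that point $Z_1$ is contained in
\[
C=\{u\in F_1\mid |\partial u\cap\partial S|>d\,|\partial S|/h\},
\]
which is determined by $S$ and $g$.
Counting the marked edges between $C$ and $\partial S$ gives
\[
|C|\le h(d-k)/d\le(1+1/n)(1-k/(2n))\,g.
\]

Each element of $Z_1$ is within distance $2$ of $S$ in the Hasse diagram, so each element of $Z$ is within distance $3$.
Since $Z$ is connected, $S\cup\{p\}$ is connected by jumps of distance at most $7$.
Going around a spanning tree, we can visit exactly its points in $2|S|$ such jumps from $p$.
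Each jump has at most $(2n+1)^7$ possible ends, so there are $2^{O(g\log^2n/n)}$ possibilities for $S$.

\emph{The choices inside the container.}
Fix $C$ and let $C'=\{u\in F_0\mid\partial u\subseteq C\}$.
Counting marked edges shows that $|C'|\le|C|$.
For a uniformly random $Y\subseteq C$ and $u\in C'$, put $f_u=2$ if $\partial u\subseteq Y$ and $f_u=1$ otherwise.
Since $\partial Z_0\subseteq Z_1$, the number of possible pairs $(Z_0,Z_1)$ is at most $2^{|C|}\,\mathbb E\prod_{u\in C'}f_u$.

Finner's inequality \cite{Fin92} states that nonnegative functions $f_u$ of independent random variables satisfy $\mathbb E\prod f_u\le\prod(\mathbb Ef_u^d)^{1/d}$, provided each variable affects at most $d$ of the functions.
It applies here, and $\mathbb Ef_u^d=1+(2^d-1)2^{-d}<2$.
So there are at most $2^{(1+1/d)|C|}$ pairs.

Altogether, the number of possible $Z$ with a given $g$ is at most
\[
2^{\,g-kg/(2n)+O(g\log^2n/n)}\le2^{\,g-g\log^2n/n},
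\]
if $K$ is large enough.
Summing over $p$ and $g$, the proportion in question is at most
\[
3^n\sum_{g\ge n^2/8}2^{-g\log^2n/n}\le4^{-n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
Part 1 holds for every ranked model, since $J\subseteq\Delta(\ob)\subseteq P(\succ)$.

Take $K$ from Lemma~\ref{peaks}, fix a linear $L\supseteq R$, and let $U=P(L)\setminus J$.
This is an up-set of $P(L)$, so its covering pairs differ by one signed world.
Hence it has degrees at most $2n$, and distinct faces share at most one lower and at most one upper cover.
Mark the edges that stay inside a block.

A face of $U$ of size $t$ has exactly $n-t$ marked edges going up, and between $t-1-r$ and $t-1$ going down.
To see the lower bound, note that it has $t-1$ lower covers in its block.
None of them lies below $(\emptyset,W)$.
At most one lies below each of the other $r$ generators of $J$, because the union of any two is the face itself, which is not in $J$.

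Let $n/2+r+K\log^2n\le s\le n$.
Apply Lemma~\ref{peaks} to the poset $U_{\le s}$ of faces of $U$ of size at most $s$, with $d=s-2-r$.
The relevant upward degrees are at most $n-s+2\le d-K\log^2n$.
We obtain $D(U_{\le s-1})\ge(1-4^{-n})D(U_{\le s})$.
Multiplying over $s$ shows that all but a proportion $n4^{-n}$ of the down-sets of $U$ contain no face of size at least $n/2+r+K\log^2n$.

Now let $1\le s\le n/2-K\log^2n$.
Apply Lemma~\ref{peaks} to $U_{\ge s}$ with the order reversed and $d=n-s-1$.
The relevant degrees in the other direction are at most $s+1\le d-K\log^2n$.
The down-sets of the reversal of $U$ are the complements of the down-sets of $U$.
So in the same way, all but a proportion $n4^{-n}$ of the down-sets of $U$ contain every face of $U$ of size at most $n/2-K\log^2n$.

Thus at most $2n4^{-n}N(L)$ models with ${\succ}=L$ violate 2 or 3.
The sum $\sum_{L\supseteq R}N(L)$ counts each ranked model once and each other model at most $n!$ times.
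By Theorem~\ref{ranked} it is at most twice the number of models.
The exceptional proportion is therefore at most $4n4^{-n}+2^{-M/5}\le2^{-n}$.
\end{proof}

\section{Details for the other systems}
\begin{proof}[Proof of Theorem~\ref{others}]
There are three cases.

\emph{Case 1: $\Sigma$ omits 5(e).}
Let $E$ be a set of two-element contexts.
Given a model $\ob$, form $\ob_E$ by changing $\ob(X)$ to $\emptyset$ whenever $X\in E$ or $|X|\le1$.
These contexts form a downward closed family.
Each axiom other than 5(a) and 5(e) has a premise whose context is contained in the context of its conclusion.
Hence $\ob_E$ is again a model of $\Sigma$.

If $\ob$ is ranked, it has an obligation in every two-element context, so $\ob_E$ determines $E$.
To recover $\ob$ from $\ob_E$ it suffices, by 5(a)(b), to know $\succ$ and to know whether $X\in\ob(X)$ for each singleton $X$ and each $X\in E$.
So the number of all models is at least the number of ranked models times
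\[
\sum_E\frac{1}{n!\,2^{n+|E|}}=\frac{(3/2)^{\binom n2}}{n!\,2^n},
\]
which tends to infinity.

\emph{Case 2: $\Sigma$ contains 5(e), and also 5(d) or 5(f).}
Here we just use the anomalies of \cite{KH17,KH26}.
Suppose a ranked model has $w_1\succ w_2\succ w_3\succ w_4$.
Axiom 5(d) makes $\{w_1,w_3\}$ obligatory in $\{w_1,w_2,w_3\}$, and axioms 5(b)(f) make it obligatory in $\{w_1,w_2,w_3,w_4\}$.
Either way 5(b)(e) give $w_3\succ w_2$.
So there are no ranked models for $n\ge4$.

\emph{Case 3: $\Sigma$ contains 5(e) and is contained in 5(a)(b)(c$^-$)(e)(g).}
Give the face $(G,H)$ the weight $2|G|+|H|$.
Deleting a world lowers the weight, and so does moving a world from $G$ to $H$.
Some weight is shared by at least $(3^n-2^n)/(2n)$ faces with $G\ne\emptyset$.
Take any set of these faces, close it under the two operations, and add all faces $(\emptyset,H)$.
Different sets give different complexes, and hence different models of 5(a)(b)(e) by Lemma~\ref{dictionary}.
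In these models, $Y\in\ob(X)$ and $X\cap Y\cap Z\ne\emptyset$ imply $Y\cap Z\in\ob(X)$ for arbitrary $Z$, so 5(c$^-$) and 5(g) hold as well.

Thus $\Sigma$ has at least $2^{(3^n-2^n)/(2n)}$ models.
A ranked model corresponds to a subset of some $P(L)$, and $|P(L)|\le(n+1)2^n$.
So at most $n!\,2^{(n+1)2^n}$ models are ranked, a vanishing proportion.
\end{proof}

\end{document}
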